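# Viscosity Approximation beyond Pseudocontractions: Classifying Quadratic Contractive Conditions for Fixed Point and Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider every class of operators on a real Hilbert space that is defined by homogeneous quadratic inequalities in $x-y$ and $Tx-Ty$, contains the constant operators, and has a uniform Lipschitz bound. An explicit integral decides whether a deterministic algorithm can find an $\varepsilon$-fixed point with polynomially many evaluations in $1/\varepsilon$, independently of the dimension, given that a fixed point lies in the unit ball. The integral also determines the optimal exponent within a factor of 8. One nested viscosity algorithm, with no prior knowledge of the class, is polynomial whenever any deterministic algorithm is. In particular, it suffices that the angle between $x-y$ and $(I-T)x-(I-T)y$ be at most $\pi-\delta$, and the optimal exponent then has order $1/\delta$. For classes containing the firmly nonexpansive operators, we also characterize when the split common fixed point problem admits a dimension-free deterministic bound. In exactly these cases we give a strongly convergent viscosity method that does not use the operator norm.

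*Keywords.* Split common fixed point problems, viscosity approximation methods, nonmonotone operators, oracle complexity, Green's function

### 1. Introduction

Censor and Segal [5] introduced the *split common fixed point problem* (SCFP). Given real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and operators $S$ on $\mathcal H_1$ and $T$ on $\mathcal H_2$, one seeks a point of

$$\Gamma:=\{x\in \operatorname{Fix}(S): Ax\in \operatorname{Fix}(T)\}. \tag{1}$$

Much of the later work enlarges the class from which $S$ and $T$ may be taken. Jailoka and Suantai [12] combined the viscosity method [15] with the stepsize of López et al. [14] in the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S\big(x_n-\gamma_nA^*(I-T)Ax_n\big),$$

which does not use $\|A\|$. Under demiclosedness, they proved strong convergence for attracting quasi-nonexpansive operators. They then reached demicontractive and Lipschitzian hemicontractive operators by relaxing and composing the given ones.

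A similar enlargement has taken place for a single $L$-Lipschitz operator $F=I-T$. Monotonicity of $F$ has been weakened to

$$\langle Fx-Fy,x-y\rangle\ge-\rho\|Fx-Fy\|^2, \tag{2}$$

either for all pairs or only for zeros $y$ of $F$ [8]. Alacaoglu, Kim and Wright [1] obtained dimension-free rates for all $\rho L<1$.

**Question:** How far can the class of operators be enlarged before no method works?

We answer this question for conditions of the form

$$c_0\|x-y\|^2+c_1\langle x-y,Fx-Fy\rangle+c_2\|Fx-Fy\|^2\ge0\qquad\forall x,y, \tag{3}$$

where $(c_0,c_1,c_2)$ runs over an arbitrary family of real triples. Contractions, nonexpansive operators, strict pseudocontractions, Lipschitzian pseudocontractions and (2) for all pairs are described in this way. We assume that the constant operators satisfy (3) and that (3) implies a Lipschitz bound.

Associate with (3) the planar set $\Lambda$ on which $c_0+c_1\operatorname{Re}z+c_2|z|^2\ge0$ for all the triples, and put

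$$m(\lambda):=\operatorname{dist}(-\lambda,\Lambda),\qquad \sigma:=\limsup_{t\downarrow0}\frac1{\log(1/t)}\int_t^1\frac{d\lambda}{m(\lambda)}. \tag{4}$$

Let $p$ be the optimal exponent of $1/\varepsilon$ in the number of evaluations that a deterministic algorithm needs to reach $\|x-Tx\|\le\varepsilon$ in infinite dimension (Definition 2.2). We prove the following.

- **Fixed points.** Always $\sigma/2\le p\le4\sigma$. One algorithm without parameters has exponent at most $8\sigma$ on every class (Theorem 3.6).
- **Obtuse angles.** If the angle between $x-y$ and $Fx-Fy$ is only required to be at most $\pi-\delta$, with $0<\delta\le\pi/2$, then $\pi/(2\delta)\le p\le4/\sin\delta$ (Theorem 4.2). For $\delta<\pi/2$ such operators need not satisfy (2) for any $\rho$, even at zeros of $F$.
- **Split problems.** Suppose that the class contains the firmly nonexpansive operators. Then (1) admits a dimension-free deterministic bound if and only if $m>0$ on $(0,\infty)$ and $\limsup_{\lambda\downarrow0}m(\lambda)/\lambda=1$ (Theorem 4.3).

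Conditions imposed only at fixed points, such as hemicontractivity itself, are not classified here.

Several ingredients are known. The set $\Lambda$ is the scaled relative graph of Ryu, Hannah and Yin [21]; see [18] for its convexity properties. Chaffey, Forni and Sepulchre [6] derive invertibility from the separation of such graphs by homotopy. Our algorithm is a quantitative form of the method of continuity [11], applied to Browder's path [4]. Nested contractions were used for monotone equations by Gaponenko [10]. The reduction of general algorithms to polynomials follows Chou [7] and Nemirovsky [16], and Green's functions are a standard tool for linear iterations [3, 9]. Algorithms under particular quadratic inequalities appear in [1, 2]. To our knowledge, the classification and the polynomial bound for arbitrary obtuse angles are new.

Section 3 treats the fixed point problem. Section 4 treats angle conditions and the SCFP. Section 5 gives applications, and Section 6 gives examples.

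### 2. Preliminaries

We use the following notation:

- $\mathcal H,\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and $F:=I-T$;
- $P_C$ and $N_C$ are the metric projection and the normal cone of a nonempty closed convex set $C$;
- $\to$ and $\rightharpoonup$ denote strong and weak convergence.

For $a,b\in\mathcal H$ with $a\ne0$, the *slope* $\zeta(a,b)$ is the complex number with nonnegative imaginary part, real part $\langle a,b\rangle/\|a\|^2$ and modulus $\|b\|/\|a\|$. For real $\lambda$,

$$\|b+\lambda a\|=|\zeta(a,b)+\lambda|\,\|a\|. \tag{5}$$

**Definition 2.1.** A *quadratic condition* is a family of inequalities (3). Its *defining functions* are $\varphi(z)=c_0+c_1\operatorname{Re}z+c_2|z|^2$, and its *region* $\Lambda$ is the set on which they are all nonnegative. The condition is *admissible* if $\Lambda$ is bounded, $1\in\Lambda$ and $\Lambda\neq\{1\}$.

An operator $T$ satisfies the condition exactly when all slopes $\zeta(x-y,Fx-Fy)$ lie in $\Lambda$. The excluded case $\Lambda=\{1\}$ contains only constant operators.

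For an admissible condition, define $m$ and $\sigma$ by (4), and put

$$L:=\max_{z\in\Lambda}|z|\ge1,\qquad \ell(t):=\int_t^{3L}\frac{d\lambda}{m(\lambda)}\in(0,\infty]\quad(0\le t\le1).$$

The function $m$ is 1-Lipschitz, so $\ell(t)<\infty$ if and only if $m>0$ on $[t,\infty)$. We adopt the convention that $\sigma=\infty$ whenever $m$ has a positive zero. Thus in all cases

$$\sigma=\limsup_{t\downarrow0}\frac{\ell(t)}{\log(1/t)}.$$

Each defining function is affine in $(\operatorname{Re}z,|z|^2)$. Hence the closed upper half of $\Lambda$ is homeomorphic to a convex set. Both halves contain $1$, so $\Lambda$ is compact and connected. For the same reason, on the circle with real diameter $[x_1,x_2]$, each value of $\varphi$ is a convex combination of $\varphi(x_1)$ and $\varphi(x_2)$. Therefore

$$\varphi<0\text{ on }(x_1,x_2)\quad\Longrightarrow\quad\varphi<0\text{ on the open disc with diameter }(x_1,x_2). \tag{6}$$

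**Definition 2.2.** Let $N(\varepsilon)$ be the least $n$ for which some deterministic algorithm has the following property. For every $T:\ell^2\to\ell^2$ that satisfies the condition and has a fixed point of norm at most $1$, it evaluates $T$ at most $n$ times and returns $x$ with $\|x-Tx\|\le\varepsilon$. Put $N(\varepsilon)=\infty$ if there is no such $n$, and

$$p:=\limsup_{\varepsilon\downarrow0}\frac{\log(1+N(\varepsilon))}{\log(1/\varepsilon)}.$$

The queries and the output may be arbitrary points. Our upper bounds hold in every Hilbert space.

We need some classical facts from potential theory.

**Lemma 2.3** ([19, 20]). *Let $\Lambda\subset\mathbb C$ be compact and connected, with more than one point. Let $\Omega$ be the component of $\widehat{\mathbb C}\setminus\Lambda$ containing $\infty$. Let $g$ be the Green function of $\Omega$ with pole at $\infty$, extended by zero.*

*(i) The function $g$ is continuous and subharmonic on $\mathbb C$, has no critical point in $\Omega\cap\mathbb C$, and decreases when $\Lambda$ is enlarged.*

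*(ii) (Bernstein–Walsh) A polynomial $P$ of degree at most $\nu$ satisfies $|P(z)|\le e^{\nu g(z)}\max_\Lambda|P|$.*

*(iii) The domain $\Omega$ is simply connected, and its hyperbolic metric has density $|\nabla g|/\sinh g$.*

*(iv) (Koebe) The hyperbolic density of a simply connected domain $D\subsetneq\mathbb C$ at $w$ is at least $1/(2\operatorname{dist}(w,\mathbb C\setminus D))$.*

From now on, $g$ denotes this function for the region $\Lambda$.

**Lemma 2.4** ([22]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\mu_n)a_n+\mu_n\beta_n$, where $\mu_n\in[0,1]$, $\sum\mu_n=\infty$ and $\limsup\beta_n\le0$. Then $a_n\to0$.*

### 3. A Nested Viscosity Algorithm for the Fixed Point Problem

We approximate the implicit viscosity point

$$y=\frac{t}{1+t}\,x+\frac1{1+t}\,Ty,\qquad\text{that is,}\qquad Fy+t(y-x)=0. \tag{7}$$

For use in Section 5 we allow a constraint. Let $F$ be $L$-Lipschitz, let $C$ be nonempty, closed and convex, and put

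$$\mathcal G:=\{(y,v):y\in C,\ v\in Fy+N_C(y)\}.$$

Fix $t\in[0,3L)$. Suppose that a continuous function $m>0$ on $[t,3L]$ satisfies

$$\|v'-v+\lambda(y'-y)\|\ge m(\lambda)\|y'-y\|\qquad\big((y,v),(y',v')\in\mathcal G,\ \lambda\in[t,3L]\big), \tag{8}$$

and again write $\ell(t)=\int_t^{3L}d\lambda/m(\lambda)$. By (5), this holds with $C=\mathcal H$ for every admissible condition with $\ell(t)<\infty$.

Put $k=\lceil4\ell(t)/\log2\rceil$, and choose $3L=\lambda_0>\dots>\lambda_k=t$ with

$$\int_{\lambda_{j+1}}^{\lambda_j}\frac{d\lambda}{m(\lambda)}\le\frac{\log2}4.$$

**Algorithm 1.** For $(y,v)\in\mathcal G$ and $w\in\mathcal H$, define $\mathcal C_j(y,v;w)\in\mathcal G$ recursively.

- For $j=0$, put $z=y+(v-Fy+w)/\lambda_0$ and $y'=P_Cz$. Return $\big(y',\,Fy'+\lambda_0(z-y')\big)$.
- To compute $\mathcal C_{j+1}(y,v;w)$, put $(y_1,v_1)=\mathcal C_j(y,v;w)$ and return
$$\mathcal C_j\big(y_1,v_1;\ w-(v_1-v)-\lambda_j(y_1-y)\big).$$

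**Lemma 3.1.** *Under (8), the pair $(y',v')=\mathcal C_j(y,v;w)$ satisfies*

$$\|v'-v+\lambda_j(y'-y)-w\|\le\tfrac13\|w\|\qquad(0\le j\le k). \tag{9}$$

*A call of $\mathcal C_k$ uses $2^k\le2e^{4\ell(t)}$ new evaluations of $F$.*

*Proof.* Since $v-Fy\in N_C(y)$, we have $y=P_C(y+(v-Fy)/\lambda_0)$. So for $j=0$ we get $\|y'-y\|\le\|w\|/\lambda_0$. The left side of (9) then equals $\|Fy'-Fy\|\le\|w\|/3$.

Assume (9) for $j$. Let $(y',v')=\mathcal C_{j+1}(y,v;w)$ and

$$\psi(\lambda):=\|w\|+\|v'-v+\lambda(y'-y)-w\|.$$

Two applications of (9) give $\psi(\lambda_j)\le\frac{10}9\|w\|$. By (8), $\psi(\lambda)\ge m(\lambda)\|y'-y\|$. Hence $|\psi'|\le\|y'-y\|\le\psi/m$ almost everywhere. Gronwall's inequality yields

$$\psi(\lambda_{j+1})\le2^{1/4}\cdot\tfrac{10}9\|w\|\le\tfrac43\|w\|,$$

which is (9) for $j+1$. The count of evaluations is immediate. □

**Lemma 3.2.** *Assume (8). Start from $(y,v)=(x,Fx)$ with $x\in C$, and repeat $i$ times*

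$$(y,v)\leftarrow\mathcal C_k(y,v;-\xi),\qquad\text{where } \xi:=v+t(y-x). \tag{10}$$

*Then the final residual satisfies $\|\xi\|\le3^{-i}\|Fx\|$. Moreover, whenever $(u,0)\in\mathcal G$,*

$$\|y-u\|\le\frac{\|\xi\|+t\|x-u\|}{m(t)},\qquad \|v\|\le\Big(1+\frac t{m(t)}\Big)\big(\|\xi\|+t\|x-u\|\big). \tag{11}$$

*Proof.* The first claim follows from (9). Applying (8) to $(y,v)$ and $(u,0)$ gives the bound for $\|y-u\|$. The last bound follows from $v=\xi+t(x-u)-t(y-u)$. □

By (8), the iterates (10) form a Cauchy sequence. So for $C=\mathcal H$, equation (7) has a unique solution $J_tx$, and $J_t$ is $(t/m(t))$-Lipschitz.

The next lemma removes all prior knowledge.

**Lemma 3.3.** *There is a procedure, using only $t\in(0,1]$ and evaluations of $T$, with the following property. If $T$ satisfies an admissible condition with $\ell(t)<\infty$, it achieves (9), with $t$ in place of $\lambda_j$ and $C=\mathcal H$, in $O\big((1+\log L+\ell(t))e^{8\ell(t)}\big)$ evaluations.*

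*Proof.* Keep a finite set $Z\subset\Lambda$, initially $\{1\}$. Put $L_Z=\max_{z\in Z}|z|\le L$ and $m_Z(\lambda)=\operatorname{dist}(-\lambda,Z)\ge m(\lambda)$. Run Algorithm 1 with $2L_Z$ and $m_Z/2$ in place of $L$ and $m$. Then check whether the slope $\zeta$ of some pair of distinct visited points satisfies

- (a) $|\zeta|>2L_Z$, or
- (b) $|\zeta+\lambda|<m_Z(\lambda)/2$ for some $\lambda\in[t,6L_Z]$.

If so, add $\zeta$ to $Z$ and restart. If not, the output is correct, because the proof of Lemma 3.1 uses its hypotheses only for pairs of visited points.

Since $m\ge2L$ on $[3L,7L]$, we always have

$$\int_t^{7L}\frac{d\lambda}{m_Z(\lambda)}\le\ell(t)+2. \tag{12}$$

Each run therefore costs at most $2e^{8(\ell(t)+2)}$ evaluations. Case (a) occurs at most $\log_2L$ times.

In case (b), put $a=m_Z(\lambda)\le\lambda+1\le7L$. On $[\lambda,\lambda+a/8]\subset[t,7L]$, the old $m_Z$ is at least $7a/8$ and the new one is at most $5a/8$. So the integral in (12) increases by at least $\frac15-\frac17$. Thus (b) occurs at most $18(\ell(t)+2)$ times. □

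Two further lemmas give the lower bounds.

**Lemma 3.4.** *Consider an admissible condition, and suppose that $N(\varepsilon)=n<\infty$. For each $\varepsilon'>\varepsilon$ there is a real polynomial $P$ with*

$$\deg P\le2n+2,\qquad P(0)=0,\qquad P'(0)=1,\qquad\max_\Lambda|P|\le\varepsilon'.$$

*This remains true if the algorithm is only required to succeed on affine operators.*

*Proof.* Let $\mathcal P$ be the set of real polynomials with the first three properties. Let $\mu$ be a probability measure on $\Lambda$ with infinite support. Regard $E=L^2(\mu;\mathbb C)$ as a real Hilbert space. The subspaces $K_j=\operatorname{span}_{\mathbb R}\{z,\dots,z^j\}$ have dimension $j$.

We answer the queries while building a linear isometry $U$ from a finite-dimensional subspace of $\ell^2$ into $E$. After $j$ queries its range will lie in $K_{2j}$.

Given the next query $x$, extend $U$ to $x$ with range in $K_{2j+1}$. This is possible because $K_{2j+1}$ contains a unit vector orthogonal to $K_{2j}$. Then $z(Ux-1)\in K_{2j+2}$. Using a new direction of $\ell^2$ if necessary, extend $U$ so that this function is in its range, and report its preimage as $Fx$.

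Extend $U$ in the same way to the output $\bar x$, so that $U\bar x\in K_{2n+1}$. Finally extend it to an isometry of $\ell^2$ onto $E$. All answers agree with the affine operator

$$Fx=U^{-1}\big(z(Ux-1)\big).$$

It vanishes at the unit vector $U^{-1}1$. It satisfies (3), because the left side of (3) equals $\int\varphi\,|U(x-y)|^2d\mu$. Hence $P=z(1-U\bar x)\in\mathcal P$ satisfies $\int|P|^2d\mu\le\varepsilon^2$.

Mixing an arbitrary $\mu$ with a small multiple of a measure of infinite support shows that $\inf_{P\in\mathcal P}\int|P|^2d\mu\le\varepsilon^2$ for every probability measure on $\Lambda$. These measures form a weak* compact convex set. The integral is convex in $P$ and continuous and affine in $\mu$. The minimax theorem therefore gives $\inf_{P\in\mathcal P}\max_\Lambda|P|^2\le\varepsilon^2$. □

**Lemma 3.5.** *For an admissible condition, the following hold.*

*(i) For $t\ge0$, we have $g\le g(-t)$ on the closed disc with diameter $[-t,1]$.*

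*(ii) If $0\le t\le1$ and $g(-t)>0$, then $\ell(t)\le6+2\log\big(1+2/g(-t)\big)$.*

*Proof.* (i) Use the coordinate $w=1/(z-1)$. For each defining function,

$$|w|^2\varphi(1+1/w)=\varphi(1)|w|^2+(c_1+2c_2)\operatorname{Re}w+c_2.$$

This is nondecreasing in $|\operatorname{Im}w|$, since $\varphi(1)\ge0$. So the image $D$ of $\Omega$ contains the segment $[w,\bar w]$ whenever it contains $w$.

The function $h(w)=g(1+1/w)$ is the Green function of $D$ with pole $0$, extended by zero. It tends to $g(1)=0$ at infinity. For $c>0$, the difference $h(w)-h(\bar w+2ic)$ is subharmonic on $D\cap\{\operatorname{Im}w>c\}$. Its upper limits at the boundary and at infinity are nonpositive, so it is nonpositive.

Taking $c=\frac12\operatorname{Im}w$ and using symmetry gives $h(w)\le h(\operatorname{Re}w)$. The circle with diameter $[-t,1]$ corresponds to a vertical line, so $g\le g(-t)$ on that circle. The maximum principle completes the proof of (i).

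(ii) If $-\lambda\in\Lambda$ for some $\lambda\ge t$, then (i) gives $g(-t)\le g(-\lambda)=0$. Hence $(-\infty,-t]\subset\Omega$.

Fix $\lambda\ge t$. Let $z$ and $z'$ be a nearest and a farthest point of $\Lambda$ from $-\lambda$. Then $|\lambda+z'|\ge\max\{1+\lambda,L-\lambda\}\ge L/2$. Apply Lemma 2.3(iv) to the image of $\Omega$ under $\zeta\mapsto1/(\zeta-z')$. This gives

$$\frac{|\nabla g|}{\sinh g}(-\lambda)\ge\frac{|z-z'|}{2m(\lambda)|\lambda+z'|}\ge\frac1{2m(\lambda)}-\frac1L,$$

where the first inequality is trivial if $z=z'$.

By symmetry and Lemma 2.3(i), $|\nabla g(-\lambda)|=\frac d{d\lambda}g(-\lambda)$. The left side is therefore the derivative of the negative function $\log\tanh(g(-\lambda)/2)$. Integrating over $[t,3L]$ gives

$$\log\coth\big(g(-t)/2\big)\ge\ell(t)/2-3.$$

The inequality $\coth s\le1+1/s$ finishes the proof. □

We can now state the main theorem.

**Theorem 3.6.** *For every admissible quadratic condition,*

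$$\tfrac12\sigma\le p\le4\sigma\qquad\text{in }[0,\infty].$$

*In particular, $N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\ell(t)=O(\log(1/t))$ as $t\downarrow0$. The lower bound already holds for affine operators. Moreover, one deterministic algorithm, which uses no information about the condition, has exponent at most $8\sigma$ for every admissible condition.*

*Proof. Lower bound.* Let $\varepsilon\le1/3$ and $n=N(\varepsilon)<\infty$. Take $P$ from Lemma 3.4. The circle $|z|=3\varepsilon$ lies in the disc with diameter $[-3\varepsilon,1]$. Cauchy's estimate and Lemmas 2.3(ii) and 3.5(i) give

$$1=P'(0)\le\frac{\varepsilon'}{3\varepsilon}\,e^{(2n+2)g(-3\varepsilon)}.$$

Letting $\varepsilon'\downarrow\varepsilon$, we obtain

$$(2N(\varepsilon)+2)\,g(-3\varepsilon)\ge\log3>1. \tag{13}$$

Lemma 3.5(ii) now yields

$$4N(\varepsilon)+5\ge e^{\ell(3\varepsilon)/2-3}. \tag{14}$$

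Thus $p\ge\sigma/2$. Also, $N(\varepsilon)=\infty$ whenever $\ell(3\varepsilon)=\infty$.

*Upper bounds.* Let $\sigma<\infty$ and $t_j=2^{-j}$. At stage $j=1,2,\dots$, perform $j$ repetitions of (10) with $x=0$, $C=\mathcal H$ and $t=t_j$, and call the result $y_j$. Stop as soon as $\|Fy_j\|\le\varepsilon$. Since $\|F0\|\le L$, (11) gives

$$\|Fy_j\|\le2Lt_j\big(1+t_j/m(t_j)\big).$$

Because $m$ is 1-Lipschitz,

$$\int_{t_j}^{2t_j}\frac{d\lambda}{m(\lambda)}\ge\log\Big(1+\frac{t_j}{m(t_j)}\Big).$$

Fix $\beta>0$ and put $J'=\lceil(1+\beta)J\rceil$. For large $J$, the sum of these integrals over $J<j\le J'$ is at most $\ell(t_{J'})\le(\sigma+1)J'\log2$. So for one such $j$ we have $1+t_j/m(t_j)\le C_\beta$, with $C_\beta$ independent of $J$.

The residual $2LC_\beta2^{-J}$ is therefore reached by stage $J'$. By Lemma 3.1, the total cost is at most $2^{(4\sigma+o(1))J'}$. Hence $p\le4\sigma(1+\beta)$, and $\beta$ is arbitrary.

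Using the procedure of Lemma 3.3 in place of $\mathcal C_k$ gives an algorithm independent of the condition, with exponent at most $8\sigma$. □

If $0\notin\Lambda$, polynomial iterations for linear problems with spectrum $\Lambda$ have optimal asymptotic convergence factor $e^{-g(0)}$ [9]. The next result shows that nonlinearity costs at most a fixed power.

**Theorem 3.7.** *Consider an admissible condition with $0\notin\Lambda$, and let $0<\varepsilon<m(0)$. If $g(0)=0$, then $N(\varepsilon)=\infty$. Otherwise*

$$\frac{\log(m(0)/\varepsilon)}{2g(0)}-1\ \le\ N(\varepsilon)\ \le\ 1+2e^{24}\Big(1+\frac2{g(0)}\Big)^{8}\Big\lceil\log_3\frac L\varepsilon\Big\rceil.$$

*Proof.* If $n=N(\varepsilon)<\infty$, apply Lemma 2.3(ii) at $0$ to $P(z)/z$, with $P$ from Lemma 3.4. This gives $m(0)\le\varepsilon e^{(2n+1)g(0)}$, which proves both lower bounds. For the upper bound, use Lemmas 3.1, 3.2 and 3.5(ii) with $t=0$. □

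For finitely many inequalities, a one-dimensional test suffices.

**Corollary 3.8.** *Let an admissible condition consist of finitely many inequalities. If a dilation $x\mapsto cx$ with $c>1$ satisfies it, then $N(\varepsilon)=\infty$ for all small $\varepsilon$. Otherwise $p\le4$.*

*Proof.* The dilation satisfies the condition exactly when $m(c-1)=0$, and then (14) applies.

Otherwise $m>0$ on $(0,\infty)$. By finiteness, one defining function is negative along a sequence of negative numbers tending to $0$. It is a polynomial on $\mathbb R$, so it is negative on an interval $(-b,0)$. By (6), $m(\lambda)\ge\lambda$ for $0<\lambda\le b/2$. Hence $\sigma\le1$. □

### 4. Extending the Classes of Operators

#### 4.1. An Algorithm for Obtuse Angles

Let $0<\delta\le\pi/2$. Consider the inequality

$$\langle v-v',y-y'\rangle\ge-\cos\delta\,\|v-v'\|\,\|y-y'\|. \tag{15}$$

It is equivalent to the family of quadratic inequalities

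$$\|v-v'+\lambda(y-y')\|^2\ge\lambda^2\sin^2\delta\,\|y-y'\|^2\qquad(\lambda>0).$$

**Lemma 4.1.** *Let $F$ be $L$-Lipschitz, let (15) hold on $\mathcal G$, and put $s=\sin\delta$. Suppose that $(u,0)\in\mathcal G$, $x\in C$, $\|x-u\|\le R$ and $0<\varepsilon\le\min\{LR,\|Fx\|\}$. Then (10) finds $(y,v)\in\mathcal G$ with $\|v\|\le\varepsilon$ using at most*

$$1+2\Big(\frac{12LR}{s\varepsilon}\Big)^{4/s}\Big\lceil\log_3\frac{4\|Fx\|}{s\varepsilon}\Big\rceil \tag{16}$$

*evaluations of each of $F$ and $P_C$.*

*Proof.* Take $m(\lambda)=s\lambda$ and $t=s\varepsilon/(4R)$, so that $\ell(t)=s^{-1}\log(3L/t)$. Repeat (10) until $\|\xi\|\le tR$. Then (11) gives $\|v\|\le(2/s)\cdot2tR=\varepsilon$. □

**Theorem 4.2.** *Let $L\ge1$ and $0<\delta\le\pi/2$. For the class of all $T$ such that $I-T$ is $L$-Lipschitz and its graph satisfies (15),*

$$\frac\pi{2\delta}\le p\le\frac4{\sin\delta}.$$

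*Moreover, $p\to1$ as $\delta\uparrow\pi/2$.*

*Proof.* The upper bound follows from Lemma 4.1.

The region is $\Lambda=\{re^{i\theta}:0\le r\le L,\ |\theta|\le\pi-\delta\}$. Comparison with the Green function of $[0,L]$ gives $g\le\log(3+\sqrt{10})<2$ on $|z|\le L$. The map $z\mapsto(-z/L)^{\pi/(2\delta)}$ sends $\{|z|<L\}\setminus\Lambda$ onto the right half of the unit disc. There the harmonic measure of the semicircle at a real point $r$ is $\frac4\pi\arctan r$. Hence $g(-t)\le3(t/L)^{\pi/(2\delta)}$ for $0<t<L$, and (13) gives the lower bound.

For the last claim, let $Q\ge2$, $\sin\delta\ge1-1/(4Q)$, $\eta=1/(8Q)$ and $\lambda_j=Q^{-j}L/\eta$. The procedure $\mathcal C_0$ has relative error at most $\eta$ at $\lambda_0$, in the sense of (9). By (8), a procedure with relative error $\eta$ at $\lambda_j$ has, at $\lambda_{j+1}$, relative error at most

$$\eta+\frac{(1-1/Q)(1+\eta)}{\sin\delta}\le\eta+\Big(1-\frac3{4Q}\Big)(1+\eta)\le1-\frac1{2Q}.$$

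So $n=\lceil2Q\log(8Q)\rceil$ successive corrections restore the error $\eta$. Level $j$ thus costs $n^j$ evaluations, and (11) gives $p\le\log n/\log Q$. This tends to $1$ as $Q\to\infty$. □

#### 4.2. An Algorithm for the Split Common Fixed Point Problem

Call the SCFP *solvable* for a condition if, for each $\varepsilon>0$ and each bound on $\|A\|$, some deterministic algorithm has the following property. Whenever $S$ and $T$ satisfy the condition and $\Gamma$ meets the unit ball, it finds $x$ with

$$\max\{\|x-Sx\|,\|Ax-TAx\|\}\le\varepsilon,$$

using a number of evaluations of $S,T,A,A^*$ that is bounded independently of the spaces and operators.

The criterion will be

$$m>0\text{ on }(0,\infty)\qquad\text{and}\qquad\limsup_{\lambda\downarrow0}\frac{m(\lambda)}\lambda=1. \tag{17}$$

Assume (17), and let $\omega\in(0,1]$. Choose $t\in(0,1]$ with $t/m(t)\le1+\omega$, and $i\ge1$ with $3^{-i}L\le\omega t$. Let $R_Tx$ be the point obtained from $i$ repetitions of (10) without a constraint, and define $R_S$ likewise. Put

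$$r=x-R_Sx,\qquad s=Ax-R_TAx,\qquad d=r+A^*s,\qquad\varrho^2=\|r\|^2+\|s\|^2,$$

$$W_\omega x:=x-\gamma d,\qquad\gamma:=\frac{\varrho^2}{2(\varrho^2+\|d\|^2)},$$

with $\gamma=0$ if $\varrho=0$. This is a capped form of the stepsize in [14].

**Theorem 4.3.** *Let an admissible condition have a region containing the disc $|z-\frac12|\le\frac12$, so that all firmly nonexpansive operators satisfy it. The following are equivalent.*

*(i) The SCFP is solvable.*

*(ii) It is solvable in the special case where $A=I$, $S$ is a known orthogonal projection and $T$ is affine.*

*(iii) Condition (17) holds.*

*Suppose that these hold, that $S$ and $T$ satisfy the condition, and that $\Gamma\ne\emptyset$. Then $\Gamma$ is closed and convex. If $f$ is a contraction and $\alpha_n\in(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then, from any $x_1\in\mathcal H_1$,*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_{\alpha_n^2}\,x_n \tag{18}$$

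*converges strongly to the point $x^*=P_\Gamma f(x^*)$. The iteration does not use $\|A\|$.*

*Proof.* Clearly (i) implies (ii).

*Step 1: (ii) implies (iii).* Taking $S=I$ and using (14) shows that $m>0$ on $(0,\infty)$. Also $m(\lambda)\le\lambda$, since $0\in\Lambda$. If (17) fails, there are $c\in(0,1)$ and $\bar\lambda>0$ with $m(\lambda)\le c\lambda$ on $(0,\bar\lambda]$. Choose $\theta,\kappa\in(0,\frac12)$ with

$$\sqrt{1-\theta^2}>c,\qquad2\kappa<(1-c)\bar\lambda.$$

We claim that

$$|\zeta|\le2\kappa\ \text{ and }\ \operatorname{Re}\zeta\ge-\theta|\zeta|\quad\Longrightarrow\quad\zeta\in\Lambda. \tag{19}$$

Suppose that $\varphi(\zeta)<0$ for such a $\zeta$ and some defining function. The value $\varphi(\zeta)$ lies between $\varphi(-|\zeta|)$ and $\varphi(|\zeta|)\ge0$, so $\varphi(-|\zeta|)<0$. Let $(-b,-a)$ be the component of $\{\varphi<0\}\cap\mathbb R$ containing $-|\zeta|$. Here $0\le a<2\kappa$ and $b\le\infty$.

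If $(a+b)/2\ge\bar\lambda$, then (6) gives $m(\bar\lambda)\ge\bar\lambda-a>c\bar\lambda$, a contradiction. Otherwise $\{\varphi<0\}$ is the open disc with diameter $(-b,-a)$. With $\lambda=(a+b)/2$ we get

$$\lambda\sqrt{1-\theta^2}\le|\zeta+\lambda|<(b-a)/2\le m(\lambda)\le c\lambda,$$

again a contradiction. This proves (19).

For orthonormal $e,u\in\ell^2$, let $S$ be the projection onto $e^\perp$, and put

$$Fx=\kappa\big(\langle x,e\rangle+\theta\langle x,u\rangle-\theta\big)e.$$

Then $F$ is $2\kappa$-Lipschitz and $\langle Fx-Fy,x-y\rangle\ge-\theta\|Fx-Fy\|\|x-y\|$. By (19), $T=I-F$ satisfies the condition, and $u\in\Gamma$.

Answer every query $x$ by $\kappa(\langle x,e\rangle-\theta)e$. Afterwards choose $u$ orthogonal to $e$, to all queries, and to the output $\bar x$. The two residuals at $\bar x$ are $|\langle\bar x,e\rangle|$ and $\kappa|\langle\bar x,e\rangle-\theta|$. One of them is at least $\kappa\theta/2$, which contradicts (ii).

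*Step 2: (iii) implies (i).* For $u\in\operatorname{Fix}(T)$, Lemma 3.2 gives $\|\xi\|\le\omega t\|x-u\|$, and hence $\|R_Tx-u\|\le(1+\omega)^2\|x-u\|$. Since $(1+\omega)^4\le1+15\omega$,

$$2\langle x-R_Tx,x-u\rangle\ge\|x-R_Tx\|^2-15\omega\|x-u\|^2. \tag{20}$$

Also $\|Fx\|\le(L+t)\|x-R_Tx\|+\|Fx\|/3$, so

$$\|x-Tx\|\le3L\|x-R_Tx\|. \tag{21}$$

The same estimates hold for $S$.

Put $K=1+\|A\|^2$, so that $\|d\|^2\le K\varrho^2$. If $\varrho>0$, then $1/(4K)\le\gamma\le1/2$ and $\gamma\|d\|^2\le\varrho^2/2$. Expanding the square and using (20) gives, for $u\in\Gamma$,

$$\|W_\omega x-u\|^2\le(1+8K\omega)\|x-u\|^2-\frac{\varrho^2}{8K}. \tag{22}$$

This is trivially true when $\varrho=0$.

Apply $W_\omega$ repeatedly $n\ge8K$ times from $0$, with $\omega=n^{-2}$, and take $\|u\|\le1$. The squared distances to $u$ stay below $3$. Summing (22) shows that some iterate has $\varrho^2\le32K/n$. Together with (21), this proves (i).

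*Step 3: demiclosedness and convexity.* Put $M_t=t/m(t)$. Suppose that $z_n\rightharpoonup z$ and $Fz_n\to0$. Since $z_n=J_t(z_n+Fz_n/t)$,

$$\|z-J_tz\|^2+\limsup_n\|z_n-z\|^2=\limsup_n\|z_n-J_tz\|^2\le M_t^2\limsup_n\|z_n-z\|^2.$$

Let $t\to0$ along a sequence with $M_t\to1$. Then $\|Fz\|\le(L+t)\|z-J_tz\|\to0$, so $z\in\operatorname{Fix}(T)$.

If instead $z=\sum\theta_ju_j$ is a convex combination of fixed points, then

$$\|z-J_tz\|^2+\sum\theta_j\|z-u_j\|^2=\sum\theta_j\|J_tz-u_j\|^2\le M_t^2\sum\theta_j\|z-u_j\|^2,$$

and the same conclusion follows. Both arguments apply to $S$. Hence $\Gamma$ is closed and convex, and $x^*$ exists by Banach's theorem.

*Step 4: strong convergence.* Let $\tau<1$ be the contraction constant of $f$. By (22),

$$\|x_{n+1}-x^*\|\le\big(1-(1-\tau)\alpha_n+4K\alpha_n^2\big)\|x_n-x^*\|+\alpha_n\|f(x^*)-x^*\|.$$

Since $\alpha_n\to0$, the sequence $\{x_n\}$ is bounded.

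Put $a_n=\|x_n-x^*\|^2$, and let $\varrho_n$ be the value of $\varrho$ at step $n$. Use $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ with $w=\alpha_n(f(x^*)-x^*)$, together with convexity and (22). This gives

$$a_{n+1}\le(1-(1-\tau)\alpha_n)a_n+\alpha_nb_n,$$

where

$$b_n=8K\alpha_na_n+2\langle f(x^*)-x^*,x_{n+1}-x^*\rangle-\frac{(1-\alpha_n)\varrho_n^2}{8K\alpha_n}.$$

Suppose that $b_n\ge b>0$ along a subsequence. Along it, $\varrho_n^2=O(\alpha_n)$, and so $x_{n+1}-x_n\to0$. Pass to a further subsequence with $x_n\rightharpoonup z$. By (21) and Step 3, $z\in\Gamma$. Then

$$b\le2\langle f(x^*)-x^*,z-x^*\rangle\le0,$$

a contradiction. Thus $\limsup b_n\le0$, and Lemma 2.4 gives $x_n\to x^*$. □

**Remark 4.4.** For the classes of Theorem 4.2, $m(\lambda)=\lambda\sin\delta$ for small $\lambda$. So the fixed point problem is polynomially solvable for every $\delta>0$, whereas the SCFP is solvable only for $\delta=\pi/2$.

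### 5. Applications

#### 5.1. Compositions of Monotone Operators

Splitting methods that access the factors of a composition separately are studied in [17]. The following result uses only values of the composition.

**Theorem 5.1.** *Let $G:\mathcal H\to\mathcal H$ be monotone and Lipschitz. Let $\Phi:\mathcal H\to\mathcal H$ be $\mu$-strongly monotone and $M$-Lipschitz, with $\mu>0$. Let $F$ be $G\circ\Phi$ or $\Phi\circ G$, with Lipschitz constant $L$ and a zero within distance $R$ of $x$. For $0<\varepsilon\le\min\{LR,\|Fx\|\}$, a point with $\|Fy\|\le\varepsilon$ is found within the bound (16), with $s=\mu/M$.*

*Proof.* The operator $\Phi$ turns a nonzero difference by an angle of at most $\arccos(\mu/M)$. The operator $G$ either sends it to zero or turns it by at most $\pi/2$. By the triangle inequality for angles, (15) holds with $\delta=\arcsin(\mu/M)$. Apply Lemma 4.1 with $C=\mathcal H$. □

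#### 5.2. Nonmonotone Complementarity Problems

For $\kappa\ge0$, an operator $F:\mathbb R^d\to\mathbb R^d$ is a *$P_*(\kappa)$ map* if the products $\pi_i=(x_i-y_i)(Fx-Fy)_i$ always satisfy

$$\sum_i\pi_i^-\le(1+4\kappa)\sum_i\pi_i^+.$$

For matrices, this class comes from interior point theory [13].

**Theorem 5.2.** *Let $F$ be an $L$-Lipschitz $P_*(\kappa)$ map, and let $C$ be a product of closed intervals. Suppose that $0\in Fu+N_C(u)$ for some $u$ within distance $R$ of $x\in C$. For $0<\varepsilon\le\min\{LR,\|Fx\|\}$, a point $y\in C$ with $\operatorname{dist}(0,Fy+N_C(y))\le\varepsilon$ is found within the bound (16), with $s=(1+\kappa)^{-1/2}$. In particular, the exponent is $4\sqrt{1+\kappa}$ in every dimension.*

*Proof.* Adding normal vectors of $C$ can only increase each $\pi_i$, so the defining inequality holds on $\mathcal G$. It is equivalent to

$$\sum_i\pi_i\ge-\frac{2\kappa}{1+2\kappa}\sum_i|\pi_i|.$$

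By the Cauchy–Schwarz inequality, (15) holds with $\cos\delta=2\kappa/(1+2\kappa)$. Then $\sin^2\delta=(1+4\kappa)/(1+2\kappa)^2\ge1/(1+\kappa)$, and Lemma 4.1 applies. □

### 6. Examples

**Example 6.1.** Let $\Lambda=\{re^{i\theta}:0\le r\le1,\ |\theta|\le3\pi/4\}$. Let $F$ be multiplication by $z$ on the real Hilbert space $L^2(\Lambda;\mathbb C)$, with area measure. Then $T=I-F$ belongs to the class of Theorem 4.2 with $\delta=\pi/4$, for which $2\le p\le4\sqrt2$.

Since $\operatorname{Re}(1/z)$ is unbounded below on $\Lambda\setminus\{0\}$, inequality (2) fails at the zero $y=0$ for every $\rho$.

An operator built from $T$ by finitely many relaxations and compositions, as in [12], has the form $P(F)$ for a polynomial with $P(0)=1$. Suppose that $P(z)=1+cz^k+\cdots$ with $c\ne0$. The sector has opening greater than $\pi$, so it contains an interior ray on which $\operatorname{Re}(cz^k)>0$. Hence $|P|>1$ on a set of positive measure, and the orbit of the function $1$ under $P(F)$ is unbounded.

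**Example 6.2.** Let $h:\mathcal H\to\mathbb R$ be $\theta$-Lipschitz, and put $T(x,r)=(x,h(x))$. For two points with difference $(\Delta x,\Delta r)$, the inner product in (15) equals $(\Delta r-\Delta h)\Delta r$. It can be negative only if $|\Delta r|<|\Delta h|\le\theta\|\Delta x\|$. So (15) holds with $\cos\delta=\theta/\sqrt{1+\theta^2}$. The fixed point set is the graph of $h$, so Theorem 4.2 covers nonconvex fixed point sets.

### 7. Concluding Remarks

For admissible quadratic conditions, the distance from the negative real axis to $\Lambda$ decides whether fixed points can be approximated with polynomially many evaluations. When the class contains the firmly nonexpansive operators, it also decides whether the SCFP is solvable. In both cases every obstruction already occurs for an affine operator.

The results compare with earlier work as follows.

- For Lipschitz operators, (2) for all pairs with $\rho L<1$ implies (15) with $\cos\delta=\rho L$. The rate in [1] is better on that subclass. Theorem 4.2 also covers operators for which no finite $\rho$ exists.
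- Iteration (18) retains the strong convergence and independence of $\|A\|$ obtained in [12]. Among the classes of Theorem 4.3 it applies to every solvable one, and demiclosedness follows from the condition.
- The parameter-free algorithm of Theorem 3.6 needs neither a Lipschitz constant nor the condition itself. Iteration (18) does use $m$ and $L$.

The lower bounds concern deterministic algorithms in infinite dimension. We do not claim that the constants in $\sigma/2\le p\le4\sigma$ are sharp. In particular, we do not know whether $p=\pi/(2\delta)$ in Theorem 4.2.
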